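# Evolvability of Interacting Traits

Claude

*Autonomous unpublished manuscript*

## Abstract

In Valiant's model of evolution, an organism adapts to an unknown ideal function using only estimates of its overall performance. Feldman showed that a Boolean class is *weakly* evolvable under an unknown distribution exactly when it has low-weight threshold representations. He later proved that weak evolvability cannot be boosted: even conjunctions are not evolvable to arbitrary accuracy.

We show that boosting becomes possible once two traits interact. Consider a fixed number of Boolean traits with arbitrarily correlated inputs, and a monotone payoff that depends on which traits respond correctly. Unless the payoff is self-dual (for two traits, additive), tuples from any weakly evolvable class are evolvable to any accuracy, under every distribution, in polynomial time. The converse holds up to polynomial advice. Feldman's characterization of weak evolvability therefore characterizes *strong* evolvability of interacting traits. In particular, a pair of conjunctions scored by exact agreement is evolvable, although one conjunction is not.

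For additive payoff, we prove that every class learnable by statistical queries is evolvable under every distribution, provided that polynomially many traits read a common input and have ideal functions drawn independently from a known samplable prior. In terms of query complexity, one such trait does not suffice, even when the distribution is nearly uniform and independent of the ideal function.

## 1 Introduction

Valiant's theory of evolvability asks which functions can be acquired by mutation and selection with polynomial resources [Val09]. An organism computes a hypothesis, the environment supplies conditions from a distribution $D$, and selection compares mutants by how often they agree with an unknown ideal function $f$. The strongest guarantee is *distribution-independent* evolvability, in which one mutation mechanism succeeds for every $D$.

Feldman proved that evolvability is equivalent to learning from correlational statistical queries (CSQs), that is, from estimates of $\mathbf E_D[f\phi]$ [Fel08]. When $D$ is known, these queries are as powerful as the statistical queries (SQs) of Kearns [Kea98]. When $D$ is unknown, there are two obstructions.

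The first concerns weak evolvability, where the goal is only to beat random guessing. This is possible exactly for classes of low-weight threshold functions over a small basis [Fel08], which excludes decision lists and general halfspaces. Feldman left strong distribution-independent evolvability open.

The second obstruction is that weak evolvability does not imply strong evolvability. Conjunctions have low-weight threshold representations, but cannot be evolved to error $o(1)$ [Fel11]. Boosting requires statistics of the examples on which the current hypothesis errs, and CSQs do not provide them. (The booster proposed in [YZ09] uses target-independent queries as well.) In the table of positive results in [Fel11], the only specific class evolvable over all distributions with Boolean responses is the class of single points.

A known way around both obstructions is to allow real-valued responses scored by a nonlinear loss, which recovers all of SQ learning [Fel09]. Under quadratic loss, for example, performance contains the term $\mathbf E_D[h^2]$, a direct measurement of $D$.

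We keep responses Boolean and let the payoff depend only on whether they are correct. What we drop is the assumption that the organism has a single trait. Selection acts on many traits at once, and their contributions need not add: escaping a predator may require both noticing it and fleeing in the right direction.

### 1.1 Our Contribution

An organism has $m$ traits with ideal functions $f_1,\dots,f_m$. Each ideal function has its own $n$-bit input. The inputs may be correlated arbitrarily, or be equal, and the organism sees all of them. A *payoff* is a monotone function $U(z_1,\dots,z_m)$ that depends on every argument, where $z_i=\pm1$ records whether trait $i$ responded correctly. The payoff is *self-dual* if $U(z)+U(-z)$ is constant. For two traits this means that $U$ is additive. Selection receives only one performance estimate per mutant.

**Theorem 1.1** *Fix $m$ and a payoff $U$, and let $\mathcal C$ be a concept class. All evolvability below is distribution-independent.*

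1. *If $U$ is not self-dual and $\mathcal C$ is weakly evolvable, then $\mathcal C^m$ is evolvable under $U$.*
2. *If $\mathcal C^m$ is evolvable under $U$, then $\mathcal C$ is weakly evolvable with polynomial advice.*
3. *If $U$ is self-dual, then $\mathcal C^m$ is evolvable under $U$ if and only if $\mathcal C$ is evolvable.*

The basic example is the *agreement payoff*, which rewards a response only when all its bits are correct. This is Valiant's own performance measure, applied to an ideal function with several output bits. With two bits, pairs of conjunctions are evolvable over all distributions. So are pairs of $k$-CNF formulas for constant $k$, and pairs of halfspaces with polynomial integer weights. Pairs of decision lists are not, so interaction does not simply turn CSQs into SQs.

The main step is a perceptron algorithm that learns the *product* $f_1f_2$ from correlations with $f_1$ and with $f_2$. The examples on which one given hypothesis errs cannot be isolated. The examples on which *exactly one of two* hypotheses errs can be. We weight the two updates so that the unknown correct hypothesis and the unknown incorrect one cancel in the perceptron analysis. Once $f_1f_2$ is known, the interaction term of the payoff measures $D$. Reweighting by scores is familiar from noise-tolerant perceptrons [Coh97, CKMY20], and disagreement between two predictors is used in co-training [BM98]. We do not know of an earlier use of this cancellation.

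Our second result removes the first obstruction, under an assumption on the targets.

**Theorem 1.2** *Let $\mathcal C$ be distribution-independently SQ learnable, and let $P$ be a polynomial-time samplable distribution on $\mathcal C$. There are a polynomial $m_0$ and an evolutionary algorithm, depending on $P$, with the following property. Suppose that $m\ge m_0(n,1/\epsilon)$ traits read a common input, the payoff is $\frac1m\sum_i z_i$, and the ideal functions are drawn independently from $P$. With probability at least $1-2^{-n}$ over these functions, the algorithm evolves them to accuracy $\epsilon$ under every distribution, with resources polynomial in $n$, $m$ and $1/\epsilon$.*

The distribution may be chosen after the ideal functions. The theorem applies to decision lists [Kea98] and to all halfspaces [BFKV97, DV04]. Its proof also works when only queries are counted and computation is unrestricted. In that setting, randomness of the target alone is not enough.

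**Theorem 1.3** *There is a class $\mathcal C$, distribution-independently learnable with polynomially many SQs of inverse-polynomial tolerance and unrestricted computation, with the following property. One can draw $f\in\mathcal C$ and a distribution $D$ independently, with $D$ pointwise within a factor $1\pm O(1/n)$ of uniform, so that every algorithm making polynomially many CSQs of inverse-polynomial tolerance fails. Specifically, for some valid oracle and all large $n$, it reaches performance $1-1/(10n^3)$ with probability at most $1/10$.*

Like those of [Fel08], our mutation algorithms are obtained by simulating learning algorithms. They depend on the payoff and do not improve performance monotonically.

### 1.2 Organization

Section 2 defines the model, and Section 3 relates it to query algorithms. Section 4 proves Theorem 1.1. Section 5 proves Theorems 1.2 and 1.3.

## 2 Models and Notation

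Let $X=\{0,1\}^n$. Concepts take values in $\{-1,1\}$. Except in Section 5.2, they have polynomial-length representations that can be evaluated in polynomial time. We write $\langle f,\phi\rangle_D=\mathbf E_D[f\phi]$ and set $\mathtt{sign}(0)=1$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Logarithms are to base two.

### 2.1 Statistical Queries

A statistical query $\psi:X\times\{-1,1\}\to[-1,1]$ of tolerance $\tau$ returns $\mathbf E_D[\psi(x,f(x))]$ to within $\tau$. A CSQ has the form $\psi(x,\ell)=\ell\phi(x)$. As observed in [BF02], every query decomposes as

$$\psi(x,\ell)=\psi_0(x)+\ell\psi_1(x),\qquad |\psi_0|,|\psi_1|\le1. \tag{1}$$

A class is *SQ learnable* if a polynomial-time algorithm, using queries of inverse-polynomial tolerance, finds a hypothesis of error at most $\epsilon$ with probability at least $1/2$, for every target and every distribution. Repeating the algorithm and testing its outputs raises the success probability to $1-\delta$. The tolerance does not depend on $\delta$.

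### 2.2 Evolvability of Several Traits

A payoff is a nondecreasing function $U:\{-1,1\}^m\to[-1,1]$ that depends on every argument and satisfies $U(1,\dots,1)=1$. We identify it with its multilinear extension

$$U(z)=\sum_{S\subseteq[m]}\hat U(S)\prod_{i\in S}z_i.$$

Then $\hat U(\{i\})>0$ for all $i$, and $\hat U(\emptyset)<1$. On $[-1,1]^m$ we have $|\partial_iU|\le1$. The payoff is self-dual exactly when $\hat U(S)=0$ for all nonempty $S$ of even size.

An *environment* is a distribution $D$ on $X^m$. For $x=(x_1,\dots,x_m)$, we write $f_i(x)=f_i(x_i)$ and $f_S=\prod_{i\in S}f_i$. The traits read a *common input* if $D$ is supported on $x_1=\dots=x_m$.

A hypothesis is a tuple $h=(h_1,\dots,h_m)$ of functions $X^m\to[-1,1]$. In a *trial*, a condition $x$ is drawn from $D$, and the traits respond with independent signs $y_i$ of means $h_i(x)$. The outcome of the trial is a sign with mean $U(f_1(x)y_1,\dots,f_m(x)y_m)$. The *performance* is the expected outcome,

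$$\mathtt{Perf}(h)=\mathbf E_D[U(f_1h_1,\dots,f_mh_m)].$$

Mutation and selection are as in [Val09]. Each representation $r$ computes a hypothesis and has a polynomial-size neighborhood containing $r$, with efficiently computable mutation probabilities. In each generation, every neighbor $r'$ receives the average outcome $v(r')$ of $s$ fresh trials. For a tolerance $t$, the neighbor is *beneficial* if $v(r')\ge v(r)+t$ and *neutral* if $|v(r')-v(r)|<t$. The next representation is a beneficial neighbor if one exists and a neutral neighbor otherwise, chosen in proportion to the mutation probabilities.

**Definition 2.1** *A set of target tuples is* evolvable under $U$ *if there is a mutation algorithm, with $s$, $1/t$ and a number of generations $G$ polynomially bounded in $n$ and $1/\epsilon$, such that the following holds. For every target tuple, environment and initial representation, performance after $G$ generations exceeds $1-\epsilon$ with probability at least $1-\epsilon$.*

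For $m=1$ and $U(z)=z$, this is distribution-independent evolvability with randomized Boolean hypotheses.

### 2.3 Weak Evolvability

A class is *weakly evolvable* if, for a single trait, inverse-polynomial performance can be reached under every distribution.

**Fact 2.2 ([Fel08, Theorem 5.4 and Corollary 5.5])** *A class is weakly evolvable if and only if a randomized polynomial-time algorithm produces, with probability at least $1/2$, polynomially many Boolean functions such that every concept is the sign of a combination of them with integer weights of polynomial total magnitude.*

Take the union of $\lceil\log(1/\delta)\rceil$ runs, add the constant function to break ties, and normalize. With probability at least $1-\delta$, this gives an efficiently computable map $g:X\to\mathbb R^d$ with $\|g(x)\|\le1$, such that every concept $f$ has a unit vector $w$ satisfying

$$f(x)\langle w,g(x)\rangle\ge\gamma\quad\text{for all }x. \tag{2}$$

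Here $d$ and $1/\gamma$ are polynomial in $n$ and $\log(1/\delta)$.

## 3 Correlational Queries for Several Traits

This section adapts the simulations of [Val09, Fel08] to several traits. A *performance query* estimates $\mathtt{Perf}(h)$. For nonempty $S\subseteq[m]$, an *$S$-query* estimates $\mathbf E_D[f_S\phi]$ for a chosen $\phi:X^m\to[-1,1]$.

**Lemma 3.1** *If a set of tuples is evolvable under $U$, then a polynomial-time algorithm using performance queries of inverse-polynomial tolerance reaches performance above $1-\epsilon$ with probability at least $1/2$.*

**Proof:** We may assume $\epsilon\le1/4$. Run the evolutionary algorithm, replacing each trial by a fresh sign whose mean is the answer to a performance query, clipped to $[-1,1]$. At tolerance $\tau$, the real and simulated outcomes can be coupled to differ with probability at most $\tau/2$. There are polynomially many trials, so an inverse-polynomial $\tau$ makes the two runs agree with probability at least $3/4$. □

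**Lemma 3.2** *Fix $U$. Suppose that an algorithm asks $S$-queries only for sets with $\hat U(S)\ne0$, and that its running time and inverse tolerance are polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$. Suppose that, on some family of targets and environments, it reaches performance above $1-\epsilon$ with probability at least $1-\delta$. Then an evolutionary algorithm meets Definition 2.1 on that family.*

*The same holds for the payoff $\frac1m\sum_i z_i$ with growing $m$, with resources also polynomial in $m$.*

**Proof:** We first reduce $S$-queries to comparisons. Fix all components of a hypothesis except the $i$-th, and let $h^\theta$ have $i$-th component $\theta\phi$. By multilinearity,

$$\mathtt{Perf}(h^\theta)-\mathtt{Perf}(h^0)=\theta a,\qquad a=\mathbf E_D[f_i\phi\,\partial_iU(f_1h_1,\dots,f_mh_m)]\in[-1,1].$$

Given $S$, choose $i\in S$. Set $h_j=0$ outside $S$, and let $h_j$ be a constant sign $\sigma_j$ for $j\in S\setminus\{i\}$. The average of $a\prod_j\sigma_j$ over these signs is $\hat U(S)\mathbf E_D[f_S\phi]$. It thus suffices to estimate slopes $a$ to within $2t$, for a small inverse polynomial $t$. We use this $t$ as the tolerance of selection.

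Put $\xi=t^2/8$. A *comparison* of $(h,h')$ may return $1$ if $\mathtt{Perf}(h')-\mathtt{Perf}(h)\ge t-2\xi$, and may return $0$ if this difference is at most $t+2\xi$. Compare $(h^0,h^{\pm t/\ell})$ for each level $\ell=t,2t,\dots,\lceil1/t\rceil t$. Answer $1$ implies $\pm a\ge\ell-t/2$, and answer $0$ implies $\pm a\le\ell+t/2$. The signed level of largest magnitude that receives answer $1$, or zero if there is none, is therefore within $2t$ of $a$.

*Representations.* Clock and pad the resulting algorithm so that every execution reads exactly $q$ bits, each a coin or the answer to a comparison. For each history $z\in\{0,1\}^{\le q}$, define an entry hypothesis $a_z$ and an exit hypothesis $b_z$:

- For the empty history, $a_z=0$.
- If the next operation compares $(h,h')$, set $b_z=a_{z0}=h$ and $a_{z1}=h'$.
- If it flips a coin, set $b_z=a_{z0}=a_{z1}=0$.
- If $|z|=q$, let $b_z$ be the output.

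Let $L=\lceil4m/t\rceil$. For $0\le k\le L$, the state $(z,k)$ computes $(1-k/L)a_z+(k/L)b_z$. These states also record $\epsilon$. For every such state $r$ and rational $\alpha\in[0,1]$, we add a *fading state* $[r,\alpha]$ that computes $\alpha$ times the hypothesis of $r$.

Let $\Delta$ and $\rho$ be small parameters. Except at the resting states below, each state has itself as a neighbor with probability $\Delta$. The remaining probability is assigned as follows.

1. For $k<L$, the state $(z,k)$ mutates to $(z,k+1)$.
2. At a comparison, $(z,L)$ mutates to $(z1,0)$ with probability $\Delta$ and to $(z0,0)$ with probability $1-2\Delta$. At a coin flip, these two successors are equally likely.
3. For $|z|=q$, the state $r=(z,L)$ is *resting*. It mutates to $[r,1]$ with probability $\rho$ and to itself otherwise.
4. For $\alpha>0$, the state $[r,\alpha]$ mutates to $[r,\max(0,\alpha-1/L)]$. The state $[r,0]$ mutates to the empty history with $k=0$.
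5. A state $r$ that records a different $\epsilon$ mutates to $[r,1]$.

*Analysis.* Suppose that every performance estimate is accurate to within $\xi$. Apart from the mutation to $(z1,0)$ at a comparison, every mutation changes performance by at most $2m/L\le t/2$ and is neutral. At a comparison, $(z1,0)$ is selected if it is beneficial. Otherwise $(z0,0)$ is selected with probability at least $1-2\Delta$. In both cases the recorded answer is valid.

Thus, up to a failure probability of $2\Delta$ per generation, the process runs the algorithm, rests, fades to zero and starts again. Each stretch outside the resting states lasts at most $T=(q+2)(L+2)$ generations. Set

$$\rho=\frac{\epsilon}{4T},\qquad G=2T+\lceil\rho^{-1}\ln(4/\epsilon)\rceil.$$

Attach an independent coin of bias $\rho$ to each generation, to decide whether a resting state is left. With probability at least $1-\epsilon/2$, some coin succeeds after the first $T$ generations and none succeeds in the last $T$. In that event, generation $G$ rests at the output of a complete run, whatever the initial state was.

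Since $G$ depends polynomially on $\log(1/\delta)$, we can choose an inverse-polynomial $\delta$ with $G\delta\le\epsilon/4$. This bounds the probability that any complete run fails. Finally, take $\Delta=\epsilon/(16G)$ and $s=O(\xi^{-2}\log(G/\epsilon))$. By Hoeffding's inequality, the remaining failures have total probability at most $\epsilon/4$. □

## 4 Equivalence of Weak Evolvability and Evolvability of Interacting Traits

### 4.1 Learning the Product of Two Traits

**Lemma 4.1** *Suppose that $f_1,f_2$ satisfy (2) with known maps $g_1,g_2$ into the unit ball of $\mathbb R^d$ and unknown unit vectors $w_1,w_2$. Using only $\{1\}$-queries and $\{2\}$-queries, one can efficiently find $u_1,u_2$ such that*

$$\Pr_D\big[\mathtt{sign}\langle u_1,g_1\rangle\cdot\mathtt{sign}\langle u_2,g_2\rangle\ne f_1f_2\big]\le\epsilon.$$

*The algorithm works for every $D$ and uses $O(d/\gamma^2)$ queries of tolerance $\gamma^2\epsilon/(24\sqrt{2d})$.*

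**Proof:** Write $w=(w_1,w_2)$, so that $\|w\|=\sqrt2$. Given $u=(u_1,u_2)$, define the following functions of $x$:

$$a_i=\langle u_i,g_i\rangle,\qquad s_i=\mathtt{sign}(a_i),\qquad p_1=\frac{|a_2|}{|a_1|+|a_2|},\qquad p_2=\frac{|a_1|}{|a_1|+|a_2|}.$$

When both scores vanish, set $p_1=p_2=1/2$. In all cases, $p_1+p_2=1$ and $p_1|a_1|=p_2|a_2|$.

Let $B=\{x:s_1s_2\ne f_1f_2\}$ be the set on which exactly one prediction is wrong. Define $v=(v_1,v_2)$ by

$$v_i=\mathbf E_D[\mathbf 1_B\,f_i\,p_i\,g_i].$$

This vector has three properties.

First, it can be estimated. Indeed,

$$\mathbf 1_Bf_1=\tfrac12(f_1-s_1s_2f_2),\qquad \mathbf 1_Bf_2=\tfrac12(f_2-s_1s_2f_1),$$

so each coordinate takes one query of each type. At the stated tolerance we obtain $\hat v$ with $\|\hat v-v\|\le\zeta:=\gamma^2\epsilon/24$.

Second, it is orthogonal to $u$. On $B$ we have $f_1s_1=-f_2s_2$, and hence

$$\langle v,u\rangle=\mathbf E_D\big[\mathbf 1_B\,(f_1s_1p_1|a_1|+f_2s_2p_2|a_2|)\big]=0. \tag{3}$$

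Third, it is aligned with $w$. By (2) and $p_1+p_2=1$,

$$\langle v,w\rangle\ge\gamma D(B)\ge\gamma\|v\|. \tag{4}$$

The algorithm starts at $u=0$. In each round it computes $\hat v$ and stops if $\|\hat v\|\le\gamma\epsilon/2$. Otherwise it adds the unit vector $y=\hat v/\|\hat v\|$ to $u$.

When it stops, (4) gives $\gamma D(B)\le\sqrt2(\gamma\epsilon/2+\zeta)<\gamma\epsilon$, as required.

We claim that after $k$ updates,

$$\langle u,w\rangle\ge k\gamma/2\qquad\text{and}\qquad\|u\|^2\le2k. \tag{5}$$

By Cauchy–Schwarz, (5) implies $k\le16/\gamma^2$ and $\|u\|<6/\gamma$. Suppose that (5) holds and another update is made. Then $\zeta/\|\hat v\|\le\gamma/12$. From (4) and (3), respectively,

$$\langle y,w\rangle\ge\gamma-(\gamma+\sqrt2)\frac{\zeta}{\|\hat v\|}\ge\frac\gamma2,\qquad \langle y,u\rangle\le\frac{\zeta\|u\|}{\|\hat v\|}\le\frac12.$$

Thus (5) holds for $k+1$. The algorithm therefore stops after at most $16/\gamma^2$ updates. □

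Taking $f_2\equiv1$ in the lemma also recovers the familiar fact that classes satisfying (2) are SQ learnable.

### 4.2 Strong Evolvability from Weak Evolvability

The next theorem implies part 1 of Theorem 1.1. It also shows that one interacting pair of weakly evolvable traits allows every other SQ learnable trait of the organism to evolve.

**Theorem 4.2** *Fix $U$ and a nonempty set $S$ of even size with $\hat U(S)\ne0$. Suppose that $\mathcal C_i$ is weakly evolvable for $i\in S$ and SQ learnable for $i\notin S$. Then $\mathcal C_1\times\dots\times\mathcal C_m$ is evolvable under $U$.*

**Proof:** All the classes are SQ learnable. Let $\tau$ be a tolerance sufficient to learn each of them to error $\epsilon/(4m)$.

Divide $S$ into pairs. For each pair, generate the maps in (2) and apply Lemma 4.1 with error $\tau/(8m)$. Multiplying the resulting predictors gives a known Boolean function $F$ with $\Pr_D[F\ne f_S]\le\tau/8$. Hence, for every $|\phi|\le1$,

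$$\big|\mathbf E_D[f_SF\phi]-\mathbf E_D[\phi]\big|\le\tau/4.$$

An $S$-query of tolerance $\tau/4$ now estimates $\mathbf E_D[\phi]$ to within $\tau/2$. By (1), one such estimate and one $\{i\}$-query of tolerance $\tau/2$ answer any statistical query about $f_i$ under the $i$-th marginal of $D$.

Run the $m$ SQ learners in this way. The probability that some trait responds incorrectly is at most $\epsilon/4$, so performance is at least $1-\epsilon/2$. Give each randomized step failure probability $\delta/(2m)$. Only $S$ and the singletons were queried, and all have nonzero coefficients in $U$. Lemma 3.2 completes the proof. □

### 4.3 The Converse

**Proof of Theorem 1.1, part 2:** Let $u_0=\hat U(\emptyset)$ and $\epsilon=(1-u_0)/2$. Take the algorithm of Lemma 3.1 with tolerance $\tau\le\epsilon$. Count its output as a final query, and let $q$ be the number of queries.

Call an execution *blank* if every query is answered with $u_0$. For every target tuple and environment, with probability at least $1/2$ over the coins, the blank execution contains a query $h$ with $|\mathtt{Perf}(h)-u_0|>\tau$. Otherwise the algorithm would fail too often against the oracle that answers $u_0$ whenever this is valid.

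Let $\Phi$ consist of all functions

$$x_i\longmapsto\prod_{j\in S}h_j(x_1,\dots,x_m),$$

where $h$ occurs in some blank execution, $i\in S\subseteq[m]$, and the inputs other than $x_i$ are fixed. Each member of $\Phi$ has a polynomial-length description from which it can be evaluated in polynomial time.

Put $\gamma=\tau/(2^{m+1}q)$. We claim that for every finitely supported distribution $\mathcal H$ on pairs $(f,D)$, with $f\in\mathcal C$ and $D$ a distribution on $X$, some $\phi\in\Phi$ satisfies

$$\mathbf E_{(f,D)\sim\mathcal H}\,|\langle f,\phi\rangle_D|\ge\gamma. \tag{6}$$

Draw $m$ independent pairs $(f_i,D_i)$ from $\mathcal H$, and use the environment $D_1\times\dots\times D_m$. The expected sum of $|\mathtt{Perf}(h)-u_0|$ over the blank execution is at least $\tau/2$. Since $|\hat U(S)|\le1$, there are a query position and a nonempty $S$ for which

$$\mathbf E\,\Big|\mathbf E_x\Big[f_S\prod_{j\in S}h_j\Big]\Big|\ge\gamma.$$

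Fix $i\in S$ and move the expectation over the other inputs outside the absolute value. The other ideal functions then contribute only a sign. What remains is $|\langle f_i,\phi\rangle_{D_i}|$ for a random $\phi\in\Phi$ that is independent of $(f_i,D_i)$. Averaging proves (6).

Let $k=\lceil32\gamma^{-2}\ln(4|\Phi|)\rceil$. Let $\mathcal I$ be the set of pairs $(f,D)$ in which $D$ is uniform on a list of $k$ points, so that $\log|\mathcal I|$ is polynomial. Say that $\phi$ *covers* a pair if $|\langle f,\phi\rangle_D|\ge\gamma/2$. By (6), some $\phi$ covers a $\gamma/2$ fraction of any nonempty subset of $\mathcal I$. Greedy covering gives a polynomial-size set $W\subseteq\Phi$ that covers $\mathcal I$.

For arbitrary $f$ and $D$, Hoeffding's inequality gives a list of $k$ points that preserves every correlation of $f$ with $\Phi$ to within $\gamma/4$. Hence some $\phi\in W$ has $|\langle f,\phi\rangle_D|\ge\gamma/4$. Each $\phi$ is uniformly within $\gamma/8$ of an average of $O(1/\gamma)$ Boolean functions $\mathtt{sign}(\phi-\theta)$.

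We thus have polynomially many efficiently computable Boolean functions such that, for every concept and distribution, one of them has correlation at least $\gamma/8$ in absolute value. With these functions as advice, querying each of them gives a weak CSQ learner. By [Fel08, Section 5.1], $\mathcal C$ is weakly evolvable with advice. □

The lower bounds of [Fel08] for decision lists and halfspaces are information-theoretic and therefore allow advice. Tuples from these classes are not evolvable under any fixed payoff.

**Proof of Theorem 1.1, part 3:** If $\mathcal C$ is evolvable, it is CSQ learnable by Lemma 3.1. Learn each trait separately with singleton queries and apply Lemma 3.2.

Conversely, write $U=u_0+V$, where $V$ is odd. By monotonicity, $|V|\le c:=1-u_0$ on $[-1,1]^m$. Given a single target $f$ and distribution $D$, let all traits equal $f$ and read a common input. Then

$$\mathtt{Perf}(h)=u_0+c\,\langle f,\phi_h\rangle_D,\qquad \phi_h=V(h_1,\dots,h_m)/c\in[-1,1].$$

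Every performance query is therefore a CSQ. If $\mathtt{Perf}(h)>1-c\epsilon$, then

$$\Pr_D[\mathtt{sign}(\phi_h)\ne f]\le\mathbf E_D[1-f\phi_h]<\epsilon.$$

By Lemma 3.1, $\mathcal C$ is CSQ learnable. It is evolvable by Lemma 3.2 with $m=1$. □

## 5 Many Independent Traits

In this section all traits read a common input, and $D$ is a distribution on $X$.

### 5.1 Simulating Statistical Queries

For a distribution $P$ on $\mathcal C$, define

$$K(x,x')=\mathbf E_{f\sim P}[f(x)f(x')],\qquad \kappa(x)=\mathbf E_{x'\sim D}[K(x,x')^2].$$

We will simulate statistical queries for $D$ reweighted by an approximation to $\kappa$. The first lemma shows that this reweighting does not hide errors. It uses the standard correlation argument for SQ lower bounds [BFJ+94, She07].

**Lemma 5.1** *If $\mathcal C$ is SQ learnable, there is $\lambda\ge1/\mathrm{poly}(n)$ such that, for every $P$, every $D$ and every $A\subseteq X$,*

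$$\mathbf E_D[\kappa\mathbf 1_A]\ge\lambda D(A)^2.$$

**Proof:** Suppose that $q$ queries of tolerance $\tau<1/2$ suffice for error $1/4$. Let $D'$ be any distribution, and put $\Lambda=\mathbf E_{D'\times D'}[K^2]$. For $|\phi|\le1$,

$$\mathbf E_{f\sim P}\langle f,\phi\rangle_{D'}^2=\mathbf E_{D'\times D'}[K(x,x')\phi(x)\phi(x')]\le\sqrt\Lambda.$$

Run the learner, answering each query $\psi$ with $\mathbf E_{D'}[\psi_0]$. This execution does not depend on $f$. It is a valid failing execution unless one of its $q$ functions $\psi_1$, or its output, has correlation above $\tau$ with $f$ in absolute value. Markov's inequality gives $(q+1)\sqrt\Lambda/\tau^2\ge1/2$. Thus $\Lambda\ge\lambda:=\tau^4/(4(q+1)^2)$.

Now take $D'$ to be $D$ conditioned on $A$. Then

$$\mathbf E_D[\kappa\mathbf 1_A]\ge\mathbf E_{D\times D}[K(x,x')^2\mathbf 1_A(x)\mathbf 1_A(x')]\ge\lambda D(A)^2.\qquad\square$$

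**Proof of Theorem 1.2:** Let $\beta<1$ be an inverse polynomial, chosen below, and let $m_0=\lceil(6n+2)/\beta^2\rceil$. Define

$$K_1(x,x')=\frac1m\sum_i f_i(x)f_i(x').$$

By Hoeffding's inequality and a union bound, $|K_1-K|\le\beta$ everywhere with probability at least $1-2^{-n}$. This event does not involve $D$. We fix any targets for which it holds.

The algorithm samples $k=O((n+\log(1/\delta))/\beta^2)$ functions $g_1,\dots,g_k$ from $P$. It forms the unit vectors

$$v_x=(g_1(x),\dots,g_k(x))/\sqrt k.$$

With probability at least $1-\delta/2$, the kernel $K_2(x,x')=\langle v_x,v_{x'}\rangle$ is also within $\beta$ of $K$ everywhere. For any $|\phi|\le1$, singleton queries of tolerance $\beta$ estimate

$$b_i(\phi)=\mathbf E_D[f_i(x)\phi(x)v_x]$$

to within $\beta$ in norm. Denote the estimate by $\hat b_i(\phi)$.

*Finding the weights.* The matrix $\Gamma=\mathbf E_D[v_xv_x^{\mathsf T}]$ is not directly accessible, but its square is. We have

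$$\Gamma^2=\mathbf E_{D\times D}[K_2(x,x')v_xv_{x'}^{\mathsf T}],\qquad \frac1m\sum_i b_i(1)b_i(1)^{\mathsf T}=\mathbf E_{D\times D}[K_1(x,x')v_xv_{x'}^{\mathsf T}].$$

Hence the positive semidefinite matrix $M=\frac1m\sum_i\hat b_i(1)\hat b_i(1)^{\mathsf T}$ satisfies $\|M-\Gamma^2\|\le5\beta$. Operator monotonicity of the square root gives $\|M^{1/2}-\Gamma\|\le\sqrt{5\beta}$.

Compute a matrix $R$ within $\beta$ of $M^{1/2}$, and let $\omega(x)$ be $v_x^{\mathsf T}Rv_x$ clipped to $[0,1]$. Since $v_x^{\mathsf T}\Gamma v_x=\mathbf E_{x'}[K_2(x,x')^2]$, we obtain

$$|\omega(x)-\kappa(x)|\le\sqrt{5\beta}+3\beta\le6\sqrt\beta\quad\text{for all }x. \tag{7}$$

*Answering queries.* For $|\phi|\le1$,

$$\frac1m\sum_i\langle b_i(\phi),b_i(1)\rangle=\mathbf E_{D\times D}[K_1(x,x')K_2(x,x')\phi(x)].$$

This is within $2\beta$ of $\mathbf E_D[\kappa\phi]$. Using the estimates $\hat b_i$ and (7), we obtain $\mathbf E_D[\omega\phi]$ to within $11\sqrt\beta$. Since $\omega$ is known, $\mathbf E_D[f_i\omega\phi]$ is an ordinary singleton query.

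Let $Z=\mathbf E_D[\omega]$ and $D'=\omega D/Z$. By Lemma 5.1 and (7), $\lambda-6\sqrt\beta\le Z\le1$. For small $\beta$, the decomposition (1) therefore lets us answer every statistical query for $(f_i,D')$ with tolerance $O(\sqrt\beta/\lambda)$.

*Learning.* Put $\epsilon'=\lambda\epsilon^2/32$. Choose $\beta$ so that $6\sqrt\beta\le\epsilon'$ and the simulated tolerance suffices to learn $\mathcal C$ to error $\epsilon'$. Learn each $f_i$ under $D'$, with failure probability $\delta/(2m)$. Its error set $A_i$ satisfies

$$\lambda D(A_i)^2\le\mathbf E_D[\kappa\mathbf 1_{A_i}]\le Z\epsilon'+6\sqrt\beta\le\lambda\epsilon^2/16.$$

Thus $D(A_i)\le\epsilon/4$ for every $i$, and performance is at least $1-\epsilon/2$. Apply Lemma 3.2. □

### 5.2 A Lower Bound for One Trait

A CSQ sees only the product of the label and the probability of a point. We construct targets whose detectable part lies in a space of dimension at most $n$, so that a small random change of $D$ conceals it. To keep the class SQ learnable, we need a low-rank matrix without large constant submatrices.

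The next lemma combines the function of Nisan and Wigderson [NW95], the growth of minimum certificates under composition (cf. [OST+14]), and the density argument of Göös et al. [GLM+16].

**Lemma 5.2** *For large $n$ there is a power of two $N=n^{\omega(1)}$, with $N\le2^n$, and a $0/1$ matrix with $N$ columns and between $N/3$ and $N$ rows, such that:*

1. *its rank is at most $n$;*
2. *each row has at least $N/4$ ones;*
3. *it has no $n^2\times n^2$ submatrix of ones.*

**Proof:** The not-all-equal function on three bits has degree two. Compose it with itself to depth $2j$, where $j=\lfloor(\log\log n)/10\rfloor$. The resulting function $H$ has $B=9^j$ variables and degree at most $4^j$.

Let $c_h$ be the least number of variables that must be fixed to make the depth-$h$ function constant. Forcing value zero requires forcing all three children. Forcing value one requires forcing one child to zero and another to one. Hence $c_h\ge2c_{h-1}$, and

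$$c_h\ge\min(3c_{h-1},\,c_{h-1}+3c_{h-2})\ge5c_{h-2}.$$

So $H$ is nonconstant on every subcube of codimension below $5^j$.

Set $b=\lfloor\log n/(2\cdot4^j)\rfloor$. For $w,x\in(\mathbb F_2^b)^B$, consider the matrix with entries

$$H(\langle w_1,x_1\rangle,\dots,\langle w_B,x_B\rangle).$$

The Fourier expansion of $H$ bounds its rank by $((B+1)2^b)^{4^j}\le n$. The same bound holds for its complement.

Let $(w,x)$ be uniform on a constant rectangle of density $\rho$. Choose an inclusion-maximal $I\subseteq[B]$ such that some value of $(w_I,x_I)$ has probability at least $2^{-1.6b|I|}$. This probability is at most $2^{-2b|I|}/\rho$, so $\rho\le2^{-0.4b|I|}$.

Condition on that value. The variables $w$ and $x$ remain independent. By maximality, for each nonempty $J$ disjoint from $I$, every value of $(w_J,x_J)$ has probability below $2^{-1.6b|J|}$. The norm of the Hadamard matrix then gives

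$$\big|\mathbf E(-1)^{\langle w_J,x_J\rangle}\big|\le2^{b|J|/2}\,2^{-0.8b|J|}=2^{-0.3b|J|}.$$

These bounds sum to $(1+2^{-0.3b})^{B-|I|}-1<1$. By Fourier inversion, the inner products outside $I$ take every possible pattern. Hence $H$ is constant on a subcube of codimension $|I|$, and $|I|\ge5^j$. With $N=2^{\lfloor b5^j/5\rfloor}$, every constant rectangle therefore has a side of density at most $1/N$. Also $\log N=\Theta((5/4)^j\log n)$.

Sample $N$ rows and $N$ columns independently, treating repetitions as distinct. A maximal constant rectangle is determined by its value and by at most $n+1$ of its rows: subtract the value from all its rows and take a basis. There are thus at most $2\cdot2^{bB(n+1)}$ such rectangles. The smaller side of each receives $n^2$ samples with probability at most $1/(n^2)!$. Since $bB\le\log^2n$, some sample has no constant $n^2\times n^2$ submatrix.

Complement this sample if necessary so that at least half its entries are ones. At least a third of its rows then have $N/4$ or more ones. Keep those rows. □

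**Proof of Theorem 1.3:** Write $s_w$ for row $w$ of this matrix, and let $r\le n$ be its rank. The first $\log N$ bits of an input name a column. The other bits play no role, so we identify inputs with columns. Choose a basis $e_1,\dots,e_r$ of rows with maximum volume (cf. [AK08]). By Cramer's rule,

$$s_w=\sum_j\alpha_j(w)e_j\qquad\text{with }\alpha(w)\in[-1,1]^r. \tag{8}$$

Let $\eta=n^{-3}$ and $\psi_w=1-\eta s_w$. Choose the signs $f_w(x)$ independently with means $\psi_w(x)$. In particular, $f_w(x)=-1$ only where $s_w(x)=1$.

The matrix $E(w,x)=f_w(x)/\psi_w(x)-1$ has independent bounded entries of mean zero. Thus $\mathbf E\,\mathrm{tr}((EE^{\mathsf T})^2)=O(N^3)$. Fix signs for which $\|E\|^2=O(N^{3/2})$, and let $\mathcal C=\{f_w\}$.

*The SQ learner.* Put $\theta=\epsilon/(4n^2)$. A search through prefixes of column names finds all columns with negative mass at least $\theta$, and only columns with negative mass at least $\theta/2$. Estimate the remaining negative mass to within $\epsilon/4$. If the estimate is at most $3\epsilon/4$, output the hypothesis that is negative exactly on the columns found.

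Otherwise, let $\nu$ be the distribution of the remaining negative examples. Every column has $\nu$-mass below $1/(2n^2)$. We claim that fewer than $n^2$ rows satisfy

$$\nu(s_w=0)\le\frac1{2(n+1)}. \tag{9}$$

The argument follows [GL14]. Among the vectors $1-s_w$ for these rows, choose a basis. It has at most $n+1$ members, so they vanish together on a set of $\nu$-mass at least $1/2$. This set has more than $n^2$ columns, and every row satisfying (9) equals one on it. Lemma 5.2 proves the claim.

The true row has $\nu(s_w=0)=0$. By (8), $r+1$ queries of tolerance $\Theta(\epsilon/n^2)$ estimate this quantity for all rows, to within $1/(8(n+1))$. We obtain fewer than $n^2$ candidates, including the target, and test each with one query.

*The hard instances.* Let $\sigma=-\ln(1-\eta)$, and for $a\in\mathbb R^r$ define

$$G_a(x)=\exp\Big(\sigma\sum_j a_je_j(x)\Big).$$

Draw $w$ uniformly. Independently draw $a$ uniformly from $[-10n,10n]^r$, and let $D$ be proportional to $G_a$. The exponent is $O(1/n)$, so $D$ is within a factor $1\pm O(1/n)$ of uniform.

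Put $c=a-\alpha(w)$. The law of $(w,c)$ is within total variation distance $r/(20n)\le1/20$ of the law in which $c$ is uniform on the same cube and independent of $w$. We analyze the latter experiment, with $a=c+\alpha(w)$.

Let $\mathrm{avg}$ denote the average over columns. By (8), $G_a=G_c/\psi_w$. With $Z=\mathrm{avg}\,G_a$, every query $\phi$ therefore satisfies

$$\langle f_w,\phi\rangle_D=\frac{\mathrm{avg}(G_c\phi)}Z+\frac{\mathrm{avg}(E(w,\cdot)G_c\phi)}Z. \tag{10}$$

For large $n$, both $G_c$ and $Z$ lie in $[1/2,2]$.

Consider an algorithm with $q$ queries of tolerance $\tau$. We may assume that $\tau\le\eta/10$ and that its last query is its output. Let $y$ be $1/Z$ rounded to a multiple of $\tau/4$. The oracle answers $y\cdot\mathrm{avg}(G_c\phi)$ whenever this is valid. By (10), it is valid unless

$$|\mathrm{avg}(E(w,\cdot)G_c\phi)|>\tau/4. \tag{11}$$

Fix $c$ and the algorithm's coins. There are $O(1/\tau)$ values of $y$, and each determines one sequence of queries under these answers. For a fixed query, the number of rows satisfying (11) is

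$$O\!\left(\frac{\|E\|^2}{N\tau^2}\right)=O(\sqrt N/\tau^2).$$

The fraction of rows satisfying (11) for any of these queries is thus $O(q/(\tau^3\sqrt N))=o(1)$.

For every other row, (10) bounds the performance of the output by

$$\frac{\mathrm{avg}\,G_c}Z+\frac\tau2=\mathbf E_D[\psi_w]+\frac\tau2\le1-\frac\eta5+\frac\tau2<1-\frac\eta{10}.$$

Here we used $D(s_w=1)\ge1/5$. In the original experiment, the success probability is at most $1/20+o(1)$. □

## 6 Conclusions

Interaction between traits can make evolution easier. For a fixed number of traits and any payoff that is not self-dual, low-weight threshold representations suffice for strong distribution-independent evolvability, and they are necessary up to advice. With polynomially many independent traits from a known prior on a common input, evolution handles every SQ learnable class even under additive payoff.

We have not characterized strong evolvability of a single Boolean trait. Theorem 1.1 shows that, among fixed payoffs, this question remains only for the self-dual ones. We also do not know whether a constant number of traits suffices in Theorem 1.2, or whether interacting conjunctions can be evolved with performance that never decreases.

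## References

[AK08] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1), 2008.

[BF02] N. Bshouty and V. Feldman. On using extended statistical queries to avoid membership queries. *Journal of Machine Learning Research*, 2:359–395, 2002.

[BFJ+94] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proceedings of STOC*, 1994.

[BFKV97] A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial time algorithm for learning noisy linear threshold functions. *Algorithmica*, 22(1/2):35–52, 1997.

[BM98] A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. In *Proceedings of COLT*, 1998.

[CKMY20] S. Chen, F. Koehler, A. Moitra, and M. Yau. Classification under misspecification: Halfspaces, generalized linear models, and connections to evolvability. In *Proceedings of NeurIPS*, 2020.

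[Coh97] E. Cohen. Learning noisy perceptrons by a perceptron in polynomial time. In *Proceedings of FOCS*, 1997.

[DV04] J. Dunagan and S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. In *Proceedings of STOC*, 2004.

[Fel08] V. Feldman. Evolvability from learning algorithms. In *Proceedings of STOC*, 2008. Numbering follows the version of April 16, 2008.

[Fel09] V. Feldman. Robustness of evolvability. In *Proceedings of COLT*, 2009.

[Fel11] V. Feldman. Distribution-independent evolvability of linear threshold functions. In *Proceedings of COLT*, 2011. arXiv:1103.4904.

[GL14] D. Gavinsky and S. Lovett. En route to the log-rank conjecture: New reductions and equivalent formulations. In *Proceedings of ICALP*, 2014.

[GLM+16] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45(5), 2016.

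[Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6):983–1006, 1998.

[NW95] N. Nisan and A. Wigderson. On rank vs. communication complexity. *Combinatorica*, 15(4), 1995.

[OST+14] R. O'Donnell, X. Sun, L.-Y. Tan, J. Wright, and Y. Zhao. A composition theorem for parity kill number. In *Proceedings of CCC*, 2014.

[She07] A. A. Sherstov. Halfspace matrices. In *Proceedings of CCC*, 2007.

[Val09] L. G. Valiant. Evolvability. *Journal of the ACM*, 56(1), 2009.

[YZ09] Y. Yu and Z.-H. Zhou. Weak evolvability equals strong evolvability. arXiv:0905.4570, 2009.
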